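# Rods at Kinks: The Steady State of Perturbed Gradient Descent Near Nonsmooth Minima of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

What state does gradient descent settle into at the edge of stability? We answer this question for two-layer ReLU and leaky ReLU networks with squared loss, started near a nondegenerate, nonresonant local minimum at which every neuron lies on a kink. The learning rate $\eta$ is small, and the output layer receives a random perturbation that may be as small as $e^{-1/\sqrt\eta}$. We prove that, with high probability, the sharpness climbs from order one to $2/\eta$ and then stays within a factor $1+o(1)$ of it up to step $e^{1/\sqrt\eta}$.

Suppose further that the chattering at the kinks has a well-defined mean square, as it does when each neuron has one kink. Then a semidefinite program of max-cut type determines the steady state: (1) its dual solution gives the weight norms and the Hessian; (2) a primal solution gives the time-averaged oscillation of the output layer; and (3) its value, multiplied by $\frac38\eta^2$, gives the time-averaged excess loss. For ReLU we solve the program explicitly. For leaky ReLU, the Goemans–Williamson relaxation of every graph occurs.

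## 1 Introduction

When a neural network is trained by gradient descent (GD), the top Hessian eigenvalue, or *sharpness*, typically rises to $2/\eta$ and remains there (Cohen et al., 2021). Regis and Chewi (2026a) model the resulting steady state by joining consecutive iterates into a rod, with half-difference $\delta_t$ and *extent* $\delta_t\otimes\delta_t$. Their model leaves three questions open. Why does a network reach the threshold and stay there? What selects the weights and the extent in the long run? And what becomes of the rod when the loss is not smooth?

We study these questions at the nonsmooth minima of two-layer networks. There the rod cannot collapse, however low the sharpness, because the iterates keep crossing the kinks. Each such step transfers a little norm from the output layer to the hidden layer. This barely changes the network function, but it sharpens the loss.

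Our main concern is what happens once the threshold is reached. The output layer begins to oscillate, which transfers norm back. Each neuron must balance the two transfers separately, and this fixes the *diagonal* of the averaged output extent. That extent must also be supported on the sharp directions. These are the optimality conditions of a semidefinite program, and we prove that the iterates approach its solution.

### 1.1 Contributions

Our results concern small $\eta$, the slightly perturbed iteration (1), and initializations in a fixed neighborhood of a *pinned minimum* (Definition 3.1). The width and input dimension are arbitrary but fixed.

- A proof that the sharpness rises to $2/\eta$ and stays there for a stretched-exponential time, with any number of eigenvalues at the threshold (Theorem 4.1).
- For *regular* chatter (Definition 3.2), a limiting flow valid over this entire horizon, and formulas for the steady-state weights, Hessian, output extent and loss (Theorem 4.2).
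- The explicit steady state for ReLU, and leaky ReLU examples in which the rod cannot keep a fixed direction (Section 4.3).

Two tools drive the proofs. One is a Lyapunov function that remains valid through large loss spikes. The other is an entropy bound showing that chatter cannot suppress an instability.

## 2 Related Work

**Edge of stability.** Damian et al. (2023) identified self-stabilization for smooth losses, assuming progressive sharpening. Arora et al. (2022) and Lyu et al. (2022) derived limiting flows for normalized GD and for scale-invariant losses with weight decay. MacDonald and Vidal (2026) analyze large steps near smooth manifolds of minima. Results involving ReLU include the small models of Ahn et al. (2023), Chen and Bruna (2023) and Nguyen et al. (2026). Litman (2026) shows, for $C^2$ losses, that persistent bounded motion forces an averaged curvature to $2/\eta$. We know of no earlier result that determines the steady state at the edge for a nonsmooth empirical loss of arbitrary width.

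**Continuous-time models.** Central Flow (Cohen et al., 2025), Rod Flow (Regis and Chewi, 2026a,b) and Edge Flow (Marion, 2026) are derived heuristically. Berthier (2026) obtains Central Flow by the method of multiple scales, and *Averaging Principles* (2026) proves averaging results for smooth model losses. A semidefinite program of the same form as ours appears in the heuristic analysis of RMSProp by Cohen et al. (2025). Here it arises without an adaptive preconditioner.

**Symmetry and nonsmoothness.** Gradient flow conserves the imbalance between layers (Du et al., 2018), and finite steps break this law (Kunin et al., 2021). The closest precedent for our sharpening mechanism is Josz and Lai (2022), who use the growth of such a quantity to prove that certain nonsmooth minima are unstable; see also Josz (2025). Xu et al. (2026) study sharpening driven by minibatch noise in linear networks. In experiments on two-layer networks that do not interpolate, Yun et al. (2019) found solutions with many data points on kinks.

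## 3 Gradient Descent at a Kink

### 3.1 Setup and Notation

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of $X$, let $y\in\mathbb R^n$, and let $\sigma(z)=\max\{z,\alpha z\}$ with $0\le\alpha<1$. Hidden biases can be included through a constant input coordinate. For $w=(u_1,\dots,u_m,a)$, put
$$\Phi(u)=[\sigma(Xu_1)\ \cdots\ \sigma(Xu_m)],\qquad r=\Phi(u)a-y,\qquad L(w)=\tfrac12\|r\|^2 .$$
As in backpropagation, $\nabla L$ and $\nabla^2L$ are computed with the activation slopes frozen, and $\sigma'(0)=\alpha$. The sharpness is $S=\lambda_{\max}(\nabla^2L)$. We study
$$u_{t+1}=u_t-\eta\nabla_uL(w_t),\qquad a_{t+1}=a_t-\eta\nabla_aL(w_t)+\nu\zeta_t,\tag{1}$$
where the $\zeta_t$ are independent and uniform on $[-1,1]^m$, and $\nu$ is any number in $[e^{-1/\sqrt\eta},\eta^6]$. Write $\delta_t=(w_{t+1}-w_t)/2$, and let $\delta^a_t$ be its output block.

Homogeneity gives $\langle u_j,\nabla_{u_j}L\rangle=a_j\partial_{a_j}L$. Apart from the perturbation, the imbalance $B_j=\|u_j\|^2-a_j^2$ therefore obeys the exact equation
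$$B_{j,t+1}-B_{j,t}=\eta^2\big(\|\nabla_{u_j}L\|^2-(\partial_{a_j}L)^2\big).\tag{2}$$
The right side is a linear function of the rod's extent.

### 3.2 Pinned Minima

Fix $w^*$ with all $u_j^*$ and $a_j^*$ nonzero, residual $r^*$ and loss $L^*$. Let $s_j=\operatorname{sign}a_j^*$, and define
$$\pi_j=\frac{u_j^*}{\|u_j^*\|},\qquad b_j=|a_j^*|\,\|u_j^*\|,\qquad \psi_j=\sigma(X\pi_j),\qquad \Psi=[\psi_1\cdots\psi_m].$$
The rescalings of $w^*$ form the orbit $\mathcal O=\{u_j=\mu_j\pi_j,\ a_j=s_jb_j/\mu_j:\ \mu_j>0\}$. The kinks of neuron $j$ are $I_j=\{i:x_i\cdot u_j^*=0\}$. For $i\in I_j$, put $c_{ij}=(1-\alpha)s_jr_i^*$.

**Definition 3.1.** The point $w^*$ is a *pinned minimum* if the following hold for every $j$.

- **(P1)** The set $I_j$ is nonempty, the vectors $(x_i)_{i\in I_j}$ are linearly independent, and all $c_{ij}>0$.
- **(P2)** There are $p_{ij}\in(0,1)$ with $s_j\sum_{i=1}^n r_i^*\sigma'(x_i\cdot u_j^*)x_i+\sum_{i\in I_j}p_{ij}c_{ij}x_i=0$.
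- **(P3)** Near $w^*$, the equality $L=L^*$ holds only on $\mathcal O$.
- **(P4)** For every $i\in I_j$ and all rationals $q_l$, we have $\sum_{l\in I_j}c_{lj}(q_l-p_{lj})\,x_i\cdot x_l\ne0$.

The first three conditions describe a nondegenerate local minimum with every neuron on a kink. The last is a nonresonance condition, which excludes a null set of multipliers $p$. For a single kink it says that $p_{ij}$ is irrational. Appendix D constructs pinned minima of every width.

### 3.3 Chatter

Let $N_j=\operatorname{span}\{x_i:i\in I_j\}$ and
$$k_j(z)=\sum_{i\in I_j}c_{ij}\big(\mathbf 1[x_i\cdot z>0]-p_{ij}\big)x_i .\tag{3}$$
This function takes finitely many values, none of them zero. After rescaling, neuron $j$ moves across its kinks according to the *chatter map* $z\mapsto z-k_j(z)$ on $N_j$.

**Definition 3.2.** Let $\gamma_j^-$ and $\gamma_j^+$ be the infimum and supremum of $b_j^2\,\mathbb E\|k_j\|^2$ over the invariant probability measures of the chatter map. The chatter is *regular* if $\gamma_j^-=\gamma_j^+=:\gamma_j$ for every $j$.

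Invariant measures exist; the proof of Proposition 5.6 constructs them.

**Proposition 3.3.** *We have $\gamma_j^-=\gamma_j^+$ in each of the following cases.*

*(a) The vectors $(x_i)_{i\in I_j}$ are orthogonal, for instance because $|I_j|=1$. Then*
$$\gamma_j=b_j^2\sum_{i\in I_j}p_{ij}(1-p_{ij})c_{ij}^2\|x_i\|^2.\tag{4}$$
*(b) The numbers $1$ and $(p_{ij})_{i\in I_j}$ are rationally independent, and $3\sum_{l\in I_j\setminus\{i\}}c_{lj}|x_i\cdot x_l|<c_{ij}\|x_i\|^2$ for all $i\in I_j$.*

The proof is in Appendix D.

## 4 The Steady State

### 4.1 The Limiting Flow

The slow variables are $\lambda_j=\sqrt\eta\,\|u_j\|$, and the slow time is $\tau=\eta^4t$. Stability of the output layer corresponds to the compact convex set
$$\mathcal C=\{\lambda\in\mathbb R^m:\|\Psi\operatorname{diag}(\lambda)\|^2\le2\}.$$
With $N_{\mathcal C}$ denoting the normal cone, the limiting flow is
$$\dot\lambda\in f-N_{\mathcal C}(\lambda),\qquad f_j=\frac{\Gamma_j(\tau)}{2\lambda_j^3},\qquad \gamma_j^-\le\Gamma_j(\tau)\le\gamma_j^+.\tag{5}$$

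For regular chatter, (5) is the projected gradient flow of the strictly convex function $\frac14\sum_j\gamma_j/\lambda_j^2$ on the positive part of $\mathcal C$. Such flows exist for all positive time (Brezis, 1973). Let $\bar\lambda(\tau)$ be the solution starting from $0$. It equals $((2\gamma_j\tau)^{1/4})_j$ until it meets $\partial\mathcal C$.

Define $A_{jl}=\sqrt{\gamma_j\gamma_l}\,\langle\psi_j,\psi_l\rangle$ and the dual pair of programs
$$\operatorname{sdp}(A)=\max\{\langle A,R\rangle:R\succeq0,\ R_{jj}=1\}=\min\{\operatorname{Tr}D: D\text{ diagonal},\ D\succeq A\}.\tag{6}$$
The substitution $D_{jj}=2\gamma_j/\lambda_j^2$ turns $\lambda\in\mathcal C$ into $D\succeq A$. Hence the minimizer $D$ is unique and corresponds to the rest point $\lambda^*$ of the flow.

### 4.2 Main Results

Put $t_{\max}=e^{1/\sqrt\eta}$. A *block* is a run of $\lceil\eta^{-4}\rceil$ consecutive steps, and $\operatorname{avg}$ denotes the average over a block.

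**Theorem 4.1 (Staying at the edge).** *Let $w^*$ be a pinned minimum. There are a neighborhood $\mathcal U$ of $w^*$ and a constant $C$ with the following property. For each $\varepsilon>0$, all sufficiently small $\eta$, and every $w_0\in\mathcal U$, the iteration (1) satisfies, with probability at least $1-e^{-1/\sqrt\eta}$:*

*(a) For $t\le t_{\max}$, the sharpness $S(w_t)$ is within a factor $C$ of $\min\{1+\eta\sqrt t,\,1/\eta\}$.*

*(b) For $C\eta^{-4}\le t\le t_{\max}$ and all $j$,*
$$|\eta S(w_t)-2|\le\varepsilon,\qquad \big\|u_{j,t}/\|u_{j,t}\|-\pi_j\big\|\le\varepsilon .$$

*(c) On every block in that range, $0\le\operatorname{avg}(L-L^*)\le C\eta^2$.*

**Theorem 4.2 (The steady state).** *Suppose in addition that the chatter is regular. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $\eta$ and every $w_0\in\mathcal U$, the following hold with probability at least $1-e^{-1/\sqrt\eta}$. First,*
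$$\big|\sqrt\eta\,\|u_{j,t}\|-\bar\lambda_j(\eta^4t)\big|\le\varepsilon\qquad\text{for all }j\text{ and all }t\le t_{\max}.$$
*Second, at every step and on every block in $[C_\varepsilon\eta^{-4},t_{\max}]$, up to an additive error $\varepsilon$:*

*(a) $\eta\|u_j\|^2=2\gamma_j/D_{jj}$ and $\eta\nabla^2L=0\oplus2D^{-1/2}AD^{-1/2}$;*

*(b) $\eta^{-3}\operatorname{avg}(\delta^a\otimes\delta^a)=\frac18D^{1/2}RD^{1/2}$ for some maximizer $R$ in (6);*

*(c) $\eta^{-2}\operatorname{avg}(L-L^*)=\frac38\operatorname{sdp}(A)$.*

The matrix $A$ depends only on the orbit $\mathcal O$, so the initial imbalance is forgotten. In the limit, the number of eigenvalues at $2/\eta$ is $\dim\ker(D-A)$.

### 4.3 The Rank of the Extent

**ReLU.** If $\alpha=0$, then $A$ has nonnegative entries and is the adjacency matrix of a weighted graph on the neurons. Take $D_{jj}=\sum_lA_{jl}$. Then $D-A\succeq0$ is the graph Laplacian, and $\langle A,\mathbf 1\mathbf 1^\top\rangle=\operatorname{Tr}D$, so this pair solves (6).

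The nonzero limiting spectrum of $\frac\eta2\nabla^2L$ is therefore that of the random walk on the graph. One eigenvalue sits at the edge for each connected component. If the graph is connected, then $R=\mathbf 1\mathbf 1^\top$ is the only maximizer, and the limiting output extent has rank one.

**Leaky ReLU.** Features can now be negatively correlated, and the program can be as general as possible.

**Proposition 4.3.** *If $0<\alpha<1$, every positive definite matrix $A$ arises from some dataset and a pinned minimum with one kink per neuron.*

The construction is in Appendix D. For a graph with Laplacian $\mathsf L$, take $A=I+\mathsf L$. Then (6) is the max-cut relaxation of Goemans and Williamson (1995), up to scaling and an additive constant. Its value can be read off the training loss.

For the triangle, $A=4I-\mathbf 1\mathbf 1^\top$, and the unique maximizer is $R=\frac32I-\frac12\mathbf 1\mathbf 1^\top$. This has rank two, so the output block of the rod cannot keep a fixed direction.

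## 5 Theoretical Analysis

Constants depend on the data and on $w^*$, but not on $\eta$, $\nu$ or $w_0$. A prime denotes the next iterate.

### 5.1 Preliminaries

Let $e=r-r^*$, and let $z_j$ be the projection of $u_j$ onto $N_j$. When the direction of $u_j$ is near $\pi_j$, only the activations in $I_j$ can change. Condition (P2) then gives, for any $a$,
$$\nabla_{u_j}L=s_ja_jk_j(u_j)+a_j\sum_ie_i\sigma'(x_i\cdot u_j)x_i.\tag{7}$$
Define the rescaling-invariant quantities
$$\xi_j=|a_j|u_j-b_j\pi_j,\qquad h=\sum_j\langle k_j(u_j),\xi_j\rangle,\qquad F=h+\|e\|^2.$$
The next three lemmas are proved in Appendices A–C.

**Lemma 5.1 (Local geometry).** *The matrix $\Psi$ has full column rank, and $\Psi^\top r^*=0$. There is $\varrho>0$ such that the following hold if $a$ has the signs of $a^*$ and $\|\xi\|\le\varrho$.*

*(i) $L-L^*=h+\frac12\|e\|^2\ge c\|\xi\|^2$ and $h\asymp\sum_j|a_j|\|z_j\|$. Also $\|\nabla_{u_j}L\|\asymp|a_j|$ and $|a_j\partial_{a_j}L|\le C\|\xi\|$.*

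*(ii) If $w^\circ\in\mathcal O$ and $\iota=\max_j|a_j^\circ/a_j-1|\le\frac12$, then*
$$\langle\nabla L,w-w^\circ\rangle=(1+O(\iota))F+O\big(\iota^2\max_j|a_j\partial_{a_j}L|\big).$$

**Lemma 5.2 (Initial sharpening).** *There are $M,\tau_0>0$ and a neighborhood $\mathcal U$ of $w^*$ such that the following holds for small $\eta$, all $w_0\in\mathcal U$, and every realization of the noise. For $t\le\tau_0\eta^{-4}$, the signs of $a_t$ are those of $a^*$, and*
$$\|\xi_t\|\le\varrho,\qquad \operatorname{dist}(w_t,\mathcal O)\le1,\qquad M^{-1}\le\frac{\|u_{j,t}\|^2}{1+\eta\sqrt t}\le M.$$

**Lemma 5.3 (The flow).** *There are $\lambda_0,\tau^\sharp,c>0$ such that Lipschitz solutions of (5) in $\mathcal C\cap(0,\infty)^m$, with measurable $\Gamma$, have the following properties.*

*(i) The function $\min_j\lambda_j$ increases strictly while it is below $\lambda_0$.*

*(ii) Once time $\tau^\sharp$ has elapsed, the solution lies on $\partial\mathcal C$.*

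*(iii) The distance between two solutions with the same $\Gamma$ contracts by a factor $e^{-c\tau}$ in time $\tau$.*

### 5.2 Rescaled Equations

For the rest of this section, replace $(u,a)$ by $(\sqrt\eta\,u,\ a/\sqrt\eta)$. The loss is unchanged, and (1) becomes
$$u'=u-\eta^2\nabla_uL,\qquad a'=a-\nabla_aL+\eta^{-1/2}\nu\zeta.\tag{8}$$
Write $\mu\pi=(\mu_j\pi_j)_j$. Let $\theta(u)$ be the distance from $u$ to the subspace $\mathcal L=\{\mu\pi:\mu\in\mathbb R^m\}$.

Fix a small $\tau_1\le\tau_0$, on which constants may now depend, and put $t_1=\lfloor\tau_1\eta^{-4}\rfloor$. By Lemma 5.2, at time $t_1$ we have $\theta=O(\sqrt\eta)$, $a=O(1)$ and $(\|u_j\|)_j\in\frac12\mathcal C$. Choose
$$0<\underline\lambda<\min\{\lambda_0,\tfrac12M^{-1/2}\tau_1^{1/4}\}.$$
Let $t_2$ be the first time after $t_1$ at which some $\langle u_j,\pi_j\rangle<\underline\lambda$, or $\lceil t_{\max}\rceil$ if that comes earlier.

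Let $\mathcal N$ be a small closed convex neighborhood of $\{\mu\pi:\mu\in\mathcal C,\ \min_j\mu_j\ge\underline\lambda/2\}$. On $\mathcal N$ we have $H=\Phi^\top\Phi\succeq cI$. As in variable projection (Golub and Pereyra, 1973), we subtract the best output layer:
$$\hat a(u)=H^{-1}\Phi^\top y,\qquad v=a-\hat a(u),\qquad \nabla_aL=Hv.$$
A hat denotes evaluation at $(u,\hat a(u))$. The map $\hat a$ is Lipschitz, and $(u,\hat a(u))\in\mathcal O$ when $u\in\mathcal L\cap\mathcal N$. Lemma 5.1 gives $\hat F\ge c\theta^2$ and $\hat F\ge\hat h\asymp\|z\|$. By (7) and (8), whenever $u,u'\in\mathcal N$,
$$v'=(I-H)v+O\big(\eta^2(1+\|v\|^2)\big),\tag{9}$$
$$\nabla_{u_j}L=\frac{b_j}{\|u_j\|}k_j(u_j)+O\big(\theta+\|v\|+\|v\|^2\big).\tag{10}$$

We allow $\|v\|$ to be much larger than one, which corresponds to a large loss spike. As long as $\eta\|v\|\le1$, the original Hessian multiplied by $\eta$ equals
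$$\begin{pmatrix}\eta^2\nabla^2_{uu}L&\eta\nabla^2_{ua}L\\ \eta\nabla^2_{au}L&H\end{pmatrix}=0\oplus H+O(\eta+\eta\|v\|).\tag{11}$$

### 5.3 A Lyapunov Function Through Spikes

Let $\mathcal K\subseteq\mathcal L$ be closed and convex, and let $u^\circ$ be the projection of $u$ onto $\mathcal K$. Put
$$\kappa=\|u-u^\circ\|,\qquad E=\Phi(u)-\Phi(u^\circ),\qquad \ell=E^\top\hat r+\Phi^\top E\hat a,$$
$$V=\kappa^2-2\eta^2\langle H^{-1}\ell,v\rangle,\qquad Z=V+\tfrac12\eta^2\|v\|^2.$$
The function $\ell$ is Lipschitz, uniformly in $\mathcal K$, and $\|\ell\|\le C\kappa$. Hence
$$Z=(1+O(\eta))\big(\kappa^2+\tfrac12\eta^2\|v\|^2\big).$$

**Lemma 5.4.** *Suppose that $u,u'\in\mathcal N$, that $\kappa$ is sufficiently small, and that $\eta\|v\|\le1$. Then*
$$V'-V\le-2\eta^2\big[(1-C\kappa)\hat F+\langle\Phi v,Ev\rangle\big]+\eta^4\|\nabla_uL\|^2+C\eta^4(1+\|v\|^2)(\|v\|+\kappa+\eta).\tag{12}$$
*If $\mathcal K=\{\mu\pi:\mu\in(1-\omega)\mathcal C\}$ with $0<\omega\le\frac12$, and $Z\le c_0\omega$ for a small constant $c_0$, then*
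$$Z'\le Z-c\eta^2\big(\theta^2+\omega\|v\|^2\big)+C\eta^4.\tag{13}$$

Inequality (13) requires stability only at the reference point $u^\circ$. The iterate itself may be above the threshold.

*Proof.* Each $x_i\cdot u_j^\circ$ is zero or has the sign of $x_i\cdot u_j$. Therefore
$$\langle\nabla_uL,u-u^\circ\rangle=\langle r,Ea\rangle=\langle\hat r,E\hat a\rangle+\langle\ell,v\rangle+\langle\Phi v,Ev\rangle.$$
Apply Lemma 5.1(ii) at $(u,\hat a)$, where $\nabla_aL=0$. It gives $\langle\hat r,E\hat a\rangle=(1+O(\kappa))\hat F$. By (9) and the Lipschitz bounds,
$$\langle H^{-1}\ell,v\rangle'-\langle H^{-1}\ell,v\rangle=-\langle\ell,v\rangle+O\big(\eta^2(1+\|v\|^2)(\|v\|+\kappa+\eta)\big).$$
Now expand $\kappa'^2\le\|u'-u^\circ\|^2$. The terms $\langle\ell,v\rangle$ cancel, which proves (12).

For (13), let $H^\circ=H(u^\circ)$ and $G=2I-H^\circ$. We have $2\langle\Phi v,Ev\rangle\ge v^\top(H-H^\circ)v$, and (9) gives
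$$\|v'\|^2-\|v\|^2=-v^\top H(2I-H)v+O\big(\eta^2(\|v\|+\|v\|^3)+\eta^4\big).\tag{14}$$
The leading quadratic terms in $(Z'-Z)/\eta^2$ are thus at most
$$v^\top\big(H^\circ-2H+\tfrac12H^2\big)v=-v^\top Gv+\tfrac12\|(2I-H)v\|^2.$$
Here $2\omega I\preceq G\preceq(2-c)I$ and $\|H-H^\circ\|\le C\kappa$. By Young's inequality,
$$\tfrac12\|(2I-H)v\|^2\le(1-c/4)\,v^\top Gv+C\kappa^2\|v\|^2.$$
The remaining errors in $Z'-Z$ are at most $C\eta^4(1+\|v\|^4)\le C\eta^4+C\eta^2Z\|v\|^2$. Choosing $c_0$ small proves (13). ∎

### 5.4 Chatter Cannot Suppress an Instability

We must still exclude runs in which the sharpness passes the threshold but no oscillation grows. This needs an argument, because the chatter depends discontinuously on the state and is far larger than the noise. In principle it could act as a stabilizing controller.

We combine two known ideas. Stabilization requires a positive information rate (Tatikonda and Mitter, 2004), whereas piecewise isometries have zero entropy (Buzzi, 2001). The argument below is self-contained.

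Let $W=\lfloor1/\eta\rfloor$. Call a window $[t_0,t_0+W)$ *quiet* if $u_t\in\mathcal N$ and $\theta_t+\|v_t\|\le\eta^{1/3}$ throughout it.

**Lemma 5.5.** *Fix $\omega\in(0,\frac12]$. For small $\eta$ and every $t_0$, the probability that $\|H_{t_0}\|\ge2+\omega$ and the window at $t_0$ is quiet is at most $e^{-c_\omega/\eta}$, where $c_\omega>0$.*

*Proof.* Condition on $w_{t_0}$. During a quiet window, $u$ moves by $O(\eta)$.

*Counting activation sequences.* Fix a length $N$ and a neuron $j$. For $i\in I_j$, let $\rho_{i,t}=\|u_{j,t_0}\|\,x_i\cdot u_{j,t}/(\eta^2b_j)$. Consider any $N$ consecutive steps of the window, indexed from zero. By (10),
$$\rho_{i,t}=\rho_{i,0}-T_{i,t}+o(1),\qquad T_{i,t}=\sum_{s<t}x_i\cdot k_j(u_{j,s}).$$
The numbers $T_{i,t}$ belong to a fixed set of at most $N^{d+1}$ values. By (P4), they are distinct for distinct $t$ along any one run.

Let $T_i^\dagger$ be a value in this set nearest to $\rho_{i,0}$. For small $\eta$, the error $o(1)$ is less than half the smallest gap in the set. Input $i$ is then active if $T_{i,t}<T_i^\dagger$ and inactive if $T_{i,t}>T_i^\dagger$, and equality occurs at most once. The activations are therefore determined recursively by the numbers $T_i^\dagger$ and one extra bit for each $i$.

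Consequently, quiet windows have at most $(2N^{d+1})^{md\lceil W/N\rceil}$ activation sequences. Choose $N=N(\omega)$ so that this is at most $C_\omega(1+\omega/4)^{W/2}$.

*Expansion along one sequence.* The absolute eigenvalues of $I-H_{t_0}$ avoid some interval $(\mu_1,\mu_2)\subset[1+\omega/2,1+\omega]$ of length $\omega/(2m)$. Let $P$ be the spectral projection for those at least $\mu_2$.

Take two quiet runs with the same activations. Suppose their noises differ only in $\zeta_{t_0}$, and only along a fixed top eigenvector of $H_{t_0}$. Let $\Delta_t$ be the difference of their output weights. Both runs apply the same polynomial maps on a bounded set. Their hidden weights therefore differ by at most $C\eta^2W\max_{s\le t}\|\Delta_s\|$, and for $t>t_0$,
$$\Delta_{t+1}=(I-H_{t_0})\Delta_t+O(\eta)\max_{s\le t}\|\Delta_s\|.$$
Induction gives $\|(I-P)\Delta_t\|\le\|P\Delta_t\|$ and $\|P\Delta_{t+1}\|\ge(1+\omega/4)\|P\Delta_t\|$. Since $\Delta_t$ stays bounded, $\|\Delta_{t_0+1}\|\le C(1+\omega/4)^{-W}$.

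On each line parallel to the eigenvector, one activation sequence thus accounts for a set of $\zeta_{t_0}$ of diameter at most $C\nu^{-1}(1+\omega/4)^{-W}$. Sum over the sequences, apply Fubini's theorem, and use $\nu\ge e^{-1/\sqrt\eta}$. ∎

**Confinement.** Fix a small $\omega$, and take $\mathcal K$ as in (13). By a union bound, with probability at least $1-e^{-1/\sqrt\eta}$, the event of Lemma 5.5 occurs for no $t_0\le t_{\max}$. Assume this from now on.

Initially $Z_{t_1}=o(1)$. Split $[t_1,t_2]$ into windows. While (13) applies, $Z$ gains at most $C\eta^3$ within each window. If $Z$ fails to decrease across a full window, then (13) gives $\sum_t(\theta_t^2+\omega\|v_t\|^2)\le C\eta$, so the window is quiet. Its starting point then has $\|H\|<2+\omega$, and hence $Z\le C_1\omega^2$ for a constant $C_1$.

By induction, $Z\le C_1\omega^2+2C\eta^3$ on $[t_1,t_2]$. This bound keeps the hypotheses of (13) in force, since it gives $\kappa=O(\omega)$ and $\|u'-u\|=O(\omega^2)$. Letting $\omega\to0$ sufficiently slowly with $\eta$, we obtain, with the same probability,
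$$\theta=o(1),\qquad \eta\|v\|=o(1),\qquad \|H\|\le2+o(1)\qquad\text{uniformly on }[t_1,t_2].\tag{15}$$
The rest of the argument is deterministic.

### 5.5 Passing to the Limit

Set $\lambda_{j,t}=(\|u_{j,t}\|^2-\eta^2a_{j,t}^2)^{1/2}$, which equals $\|u_{j,t}\|+o(1)$.

**Proposition 5.6.** *Take runs satisfying (15) with $\eta\to0$, and subintervals of $[t_1,t_2]$ of bounded length in slow time. The paths $\lambda$ are asymptotically equicontinuous in slow time, and every limit is a Lipschitz solution of (5).*

*Proof.* Write $\int$ for $\eta^4\sum_t$ over the subinterval.

*Size and direction of the oscillation.* Equation (2) now reads
$$\lambda_j'^2-\lambda_j^2=\eta^4\|\nabla_{u_j}L\|^2-\eta^2(Hv)_j^2+O(\eta^6).\tag{16}$$
The first term on the right is at most $C\eta^4+o(1)\eta^2\|v\|^2$. Summing over $j$ and $t$ gives
$$\int\|v\|^2=O(\eta^2),\qquad\text{and hence}\qquad\int\|v\|^4=o(1).\tag{17}$$
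By (15), $v^\top H(2I-H)v\ge c\|(2I-H)v\|^2-o(1)\|v\|^2$. Summing (14) therefore yields
$$\int\|(2I-H)v\|^2=o(\eta^2).\tag{18}$$
Summing (12) with $\mathcal K=\mathcal L$, for which $\kappa=\theta=o(1)$, yields
$$\int\hat F\le\frac{\eta^2}2\int\|\nabla_uL\|^2+o(\eta^2)=O(\eta^2).\tag{19}$$
By (17), the error in (10) tends to zero in mean square.

*The variational inequality.* By (16) and (17), $\lambda$ has bounded total variation and steps of size $o(1)$. We may thus replace $\lambda_j'-\lambda_j$ by $(\lambda_j'^2-\lambda_j^2)/(2\lambda_j)$, at total cost $o(1)$.

Let $\mu\in\mathcal C$ and $\Lambda=\operatorname{diag}(\lambda)$. Note that $H=\Lambda\Psi^\top\Psi\Lambda+o(1)$. Up to errors $O(\|v\|\|(2I-H)v\|)+o(\|v\|^2)$,
$$\sum_j\frac{(Hv)_j^2}{2\lambda_j}(\lambda_j-\mu_j)=\big\langle\Psi(\Lambda-\operatorname{diag}\mu)v,\Psi\Lambda v\big\rangle\ge\tfrac12\|\Psi\Lambda v\|^2-\|v\|^2.$$
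The right side is itself of the size of these errors. After multiplication by $\eta^2$, the errors sum to $o(1)$ by (17) and (18). Uniformly over $\mu$ and over smaller intervals, we obtain
$$\tfrac12\|\lambda-\mu\|^2\Big|_{\rm start}^{\rm end}\le\int\sum_j\frac{b_j^2\|k_j\|^2}{2\lambda_j^3}(\lambda_j-\mu_j)+o(1).\tag{20}$$

Taking $\mu$ to be the projection of the starting point onto $\mathcal C$ proves asymptotic equicontinuity. Pass to a subsequence along which $\lambda$ converges uniformly and $b_j^2\|k_j\|^2$ converges weak-$*$ to some $\Gamma_j$. The limit lies in $\mathcal C$ and satisfies (20) without error. The same choice of $\mu$ shows that it is Lipschitz. Differentiating gives $\langle\dot\lambda-f,\lambda-\mu\rangle\le0$ for all $\mu\in\mathcal C$, almost everywhere. This is the inclusion in (5).

*The range of $\Gamma_j$.* Using the limit curve, put $\tilde z_t=\lambda_j(\tau)z_{j,t}/(\eta^2b_j)$, where $\tau$ is the slow time of step $t$. By (19), $\int\|\tilde z\|=O(1)$. By (10), $\tilde z_{t+1}=\tilde z_t-k_j(\tilde z_t)$ up to an error that vanishes in mean.

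Choose $t$ uniformly in a fixed slow-time interval. The laws of the sequences $(\tilde z_{t+s},k_j(\tilde z_{t+s}))_{s\ge0}$ are tight. Any limit is stationary and follows the chatter map, except that the indicator in (3) may take either value when $x_i\cdot\tilde z=0$.

By (P4), such a tie occurs at most once for each $i$ along any sequence. By stationarity it therefore has probability zero, so the marginal law is invariant for the chatter map. The mean of $\Gamma_j$ over every interval thus lies in $[\gamma_j^-,\gamma_j^+]$. ∎

### 5.6 Proofs of the Main Results

First, $t_2=\lceil t_{\max}\rceil$ for small $\eta$. Otherwise, apply Proposition 5.6 to $[\max\{t_1,t_2-\eta^{-4}\},t_2]$. Its slow length stays bounded away from zero, by equicontinuity and the choice of $\underline\lambda$. The limit has $\min_j\lambda_j\ge\underline\lambda$, with equality at the right endpoint. This contradicts Lemma 5.3(i).

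**Proof of Theorem 4.1.** For $t\le t_1$, part (a) follows from Lemma 5.2. For later times it follows from (11), (15) and $H\succeq cI$.

If the sharpness bound in (b) failed along a sequence $\eta\to0$, we could take a limit over the preceding slow interval of length $\tau^\sharp$. By Lemma 5.3(ii) this limit ends on $\partial\mathcal C$, so $\eta S\to2$ by (11), a contradiction. The bound on the directions is part of (15).

Part (c) follows from (17), (19) and
$$L-L^*=(\hat L-L^*)+\tfrac12v^\top Hv,\qquad 0\le\hat h\le\hat L-L^*\le\hat F.\tag{21}$$
∎

**Proof of Theorem 4.2.** Up to time $t_1$, both $\|u_j\|$ and $\bar\lambda_j$ are at most $C\tau_1^{1/4}+o(1)$, with $C$ independent of $\tau_1$. Choose $\tau_1$ to make this much smaller than $\varepsilon$. On bounded slow intervals, the first claim follows from Proposition 5.6 and Lemma 5.3(iii). At times with $\eta^4t\to\infty$, apply the same two results to arbitrarily long preceding intervals. They give $\lambda_t\to\lambda^*$. This proves the first claim and, with (11), part (a).

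For (b) and (c), it suffices to consider sequences of blocks with $\eta\to0$ and starting slow time tending to infinity. On these blocks, $\lambda\to\lambda^*$ uniformly, and
$$\int\|\nabla_{u_j}L\|^2\to\gamma_j/\lambda_j^{*2}=D_{jj}/2.$$
Let $\Sigma\succeq0$ be a limit point of the bounded matrices $\eta^{-2}\int(Hv)\otimes(Hv)$. Equations (16) and (18) give
$$\Sigma_{jj}=D_{jj}/2,\qquad \big(I-D^{-1/2}AD^{-1/2}\big)\Sigma=0.$$
So $R=2D^{-1/2}\Sigma D^{-1/2}$ is feasible in (6) and satisfies $\langle A,R\rangle=\operatorname{Tr}D$. It is therefore a maximizer. In the original variables, $\delta^a=-\frac12\sqrt\eta\,Hv+O(\eta^6)$, which proves (b).

For (c), the oscillation contributes
$$\eta^{-2}\int\tfrac12v^\top Hv\to\tfrac14\operatorname{Tr}\Sigma=\tfrac18\operatorname{sdp}(A).$$
To find the contribution of the chatter, expand $\|z'\|^2-\|z\|^2$ and sum over the block. Since $k_j\in N_j$ and $\|z\|=o(1)$,
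$$2\eta^{-2}\int\langle\nabla_uL,z\rangle\to\tfrac12\operatorname{Tr}D.$$
By (10), $\langle\nabla_uL,z\rangle=\hat h+O\big(\|z\|(\theta+\|v\|+\|v\|^2)\big)$. The error integrates to $o(\eta^2)$, by (17), Cauchy–Schwarz and the bounds $\int\|z\|=O(\eta^2)$ and $\|z\|=o(1)$.

Hence $\eta^{-2}\int\hat h\to\frac14\operatorname{sdp}(A)$, while (19) gives $\limsup\eta^{-2}\int\hat F\le\frac14\operatorname{sdp}(A)$. By (21), the total is $(\frac14+\frac18)\operatorname{sdp}(A)$. ∎

## 6 Comparison with Rod Flow and Central Flow

**Driving force.** Below the threshold, Central Flow reduces to gradient flow, which conserves every $B_j$. It therefore misses the sharpening proved here. For regular chatter, flow (5) has the same projection onto the stable region as Central Flow, but it descends the gradient-norm penalty of Barrett and Dherin (2021), averaged over the chatter.

**Support of the extent.** Central Flow confines oscillations to the sharp directions. In our steady state, equation (16) places half of the trace of the extent in the hidden layer, where the Hessian is negligible compared with $2/\eta$.

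**Steady rods.** Rod Flow describes the oscillation by one slowly varying direction. For ReLU with a connected graph, the limiting output extent is consistent with a single fixed direction. The triangle shows that for leaky ReLU the weight norms can settle while the direction does not.

## 7 Conclusion

Near a pinned minimum of a two-layer network, slightly perturbed gradient descent with a small learning rate sharpens to $2/\eta$ and stays there for a stretched-exponential time. When the chatter is regular, one semidefinite program determines the weights, the Hessian, the averaged output extent and the loss floor.

**Limitations.** The results are local, and they require every neuron to lie on a kink. The perturbation is used only in Lemma 5.5, but we do not know how to remove it. The claims about the loss and the extent concern time averages, and they do not exclude occasional spikes. Sharpening takes order $\eta^{-4}$ steps here, so this mechanism does not explain the faster sharpening that can occur along gradient flow. We report no experiments.

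**Future outlook.** It remains to understand strongly correlated kinks, where the chatter map may have several invariant measures. Deep networks have one balance equation for each hidden unit, which suggests looking for a similar description of their steady states.

## References

- Ahn, Bubeck, Chewi, Lee, Suarez and Zhang (2023). Learning threshold neurons via the "edge of stability". arXiv:2212.07469.
- Arora, Li and Panigrahi (2022). Understanding gradient descent on the edge of stability in deep learning. ICML.
- *Averaging Principles for Central Flows at the Edge of Stability* (2026). arXiv:2612.30515.
- Barrett and Dherin (2021). Implicit gradient regularization. ICLR.
- Berthier (2026). The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.
- Brezis (1973). *Opérateurs maximaux monotones*. North-Holland.
- Buzzi (2001). Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems*.
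- Chen and Bruna (2023). Beyond the edge of stability via two-step gradient updates. arXiv:2206.04172.
- Cohen, Kaur, Li, Kolter and Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Cohen, Damian, Talwalkar, Kolter and Lee (2025). Understanding optimization in deep learning with central flows. ICLR.
- Damian, Nichani and Lee (2023). Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR.
- Du, Hu and Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Goemans and Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*.
- Golub and Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*
- Josz (2025). Subdifferentiation with symmetry. arXiv:2509.11422.
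- Josz and Lai (2022). Sufficient conditions for instability of the subgradient method with constant step size. arXiv:2211.14852.
- Kunin, Sagastuy-Brena, Ganguli, Yamins and Tanaka (2021). Neural mechanics. ICLR.
- Litman (2026). The origin of edge of stability. arXiv:2604.20446.
- Lyu, Li and Arora (2022). Understanding the generalization benefit of normalization layers: Sharpness reduction. NeurIPS.
- MacDonald and Vidal (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- Marion (2026). Edge Flow. arXiv:2606.18080.
- Nguyen, Yadav, Mody and Schmidt (2026). A minimal ReLU classifier on non-linearly separable data. arXiv:2610.23007.
- Regis and Chewi (2026a). Rod Flow: A continuous-time model for gradient descent at the edge of stability. arXiv:2602.01480.
- Regis and Chewi (2026b). Unifying Central Flow, Rod Flow, and the edge coupling. arXiv:2611.08358.
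- Tatikonda and Mitter (2004). Control under communication constraints. *IEEE Trans. Automat. Control*.
- Xu, Beneventano, Chuang and Ziyin (2026). Does SGD seek flatness or sharpness? arXiv:2602.05065.
- Yun, Sra and Jadbabaie (2019). Efficiently testing local optimality and escaping saddles for ReLU networks. arXiv:1809.10858.

## A Local Geometry

*Proof of Lemma 5.1.* For small $\xi$, the slopes at $w$ are also valid at $w^*$. Hence
$$e_i=\sum_js_j\sigma'(x_i\cdot u_j)\,x_i\cdot\xi_j.$$
By (P2), $\langle r^*,e\rangle=h$, so $L-L^*=h+\frac12\|e\|^2$. Since $0<p_{ij}<1$,
$$h\asymp\sum_j\sum_{i\in I_j}|x_i\cdot\xi_j|\asymp\sum_j|a_j|\|z_j\|.$$
Both $h$ and $e$ are continuous and positively homogeneous in $\xi$. By (P3) they vanish together only at $\xi=0$. Thus $h+\|e\|\ge c\|\xi\|$, which gives the quadratic lower bound. Taking each $\xi_j$ parallel to $\pi_j$ shows that $\Psi$ is injective and that $\Psi^\top r^*=0$.

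Put $G_j=\nabla_{u_j}L/|a_j|$. By (7), $G_j=k_j+O(\|\xi\|)$, so $\|G_j\|\asymp1$. Since $k_j\perp\pi_j$, we also have $a_j\partial_{a_j}L=\langle G_j,|a_j|u_j\rangle=O(\|\xi\|)$. This proves (i).

For (ii), put $q_j=a_j^\circ/a_j$, so that $|a_j|u_j^\circ=b_j\pi_j/q_j$. Direct substitution gives
$$\langle\nabla L,w-w^\circ\rangle=\sum_j\frac{\langle G_j,\xi_j\rangle}{q_j}-\sum_j\frac{(q_j-1)^2}{q_j}\,a_j\partial_{a_j}L.$$
Finally, $\sum_j\langle G_j,\xi_j\rangle=F$, and each summand equals $\langle k_j,\xi_j\rangle+O(\|\xi\|^2)=O(F)$. ∎

## B Initial Sharpening

*Proof of Lemma 5.2.* We use the original variables. Let $\chi_t=1+\eta\sqrt t$ and $Q_t=\operatorname{dist}(w_t,\mathcal O)^2$. Note that $\eta\chi_t\le\eta+\sqrt{\tau_0}$. We choose $M$ first, and then $\tau_0$ and $\mathcal U$. Constants may depend on $M$ unless stated otherwise. Assume the claims hold up to time $t$.

*Distance to the orbit.* In the plane with coordinates $(\langle u_j,\pi_j\rangle,|a_j|)$, the orbit is a hyperbola with product $b_j$. At the iterate this product is $b_j+O(\|\xi\|)$. The nearest point $w^\circ\in\mathcal O$ therefore satisfies $|a_j-a_j^\circ|\le C\|\xi\||a_j|$, and
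$$Q\le C\chi\|\xi\|^2\le C\chi F,\qquad \|\xi\|^2\le C\chi Q.$$
For $\varrho$ small, Lemma 5.1 gives $\langle\nabla L,w-w^\circ\rangle\ge F/2$. It also gives $\|\nabla_aL\|^2\le C\chi F$ and $\|\nabla_uL\|^2\le C/\chi$. For small $\tau_0$ and $s\le t$, it follows that
$$Q_{s+1}\le Q_s-\tfrac\eta2F_s+C\eta^2/\chi_s,\tag{22}$$
where the last term absorbs the noise.

Hence $Q_t\le C\eta+Q_0e^{-c\eta t/\chi_t}$. Since $\chi_te^{-c\eta t/\chi_t}$ is bounded, $\|\xi_t\|^2\le C(\eta\chi_t+Q_0)$. One step changes each $u_j$ and $a_j$ by a relative amount $O(\eta\chi_t)$. The signs and the first two bounds therefore persist at time $t+1$, provided $\tau_0$ and $\mathcal U$ are small.

*Growth of the weights.* Summing (22) gives $\eta\sum_{s\le t}F_s\le C\chi_t$. Hence $\eta^2\sum_{s\le t}\|\nabla_aL(w_s)\|^2\le C\eta\chi_t^2$. Let $U_{j,t}=\eta^2\sum_{s<t}\|\nabla_{u_j}L(w_s)\|^2$. By (2), including the noise,
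$$B_{j,t+1}=B_{j,0}+U_{j,t+1}+O(\eta\chi_t^2).$$
The induction hypothesis gives $1+U_{j,t+1}\ge c\chi_t$. For small $\tau_0$, the error above is thus at most $\frac12(1+U_{j,t+1})$.

Since $|a_j|\|u_j\|\asymp1$, we get $\|u_j\|^2\asymp1+U_j$ at time $t+1$, and likewise at earlier times. The constants here are independent of $M$. So are those in
$$U_{j,s+1}-U_{j,s}\asymp\frac{\eta^2}{\|u_{j,s}\|^2}\asymp\frac{\eta^2}{1+U_{j,s}}.$$
Therefore $(1+U_{j,t+1})^2\asymp1+\eta^2(t+1)$. Taking $M$ larger than the resulting constants closes the induction. ∎

## C Properties of the Flow

*Proof of Lemma 5.3.* (i) Write $\dot\lambda=f-\mathsf n$ with $\mathsf n\in N_{\mathcal C}(\lambda)$. The curve stays in $\mathcal C$, so $\langle\mathsf n,\dot\lambda\rangle=0$ almost everywhere. Hence $\|\mathsf n\|\le\|f\|$.

Doubling $\lambda_j$ increases $\|\sum_l\lambda_l^2\psi_l\psi_l^\top\|$ by at most $C\lambda_j^2$. The resulting vector, divided by $1+C\lambda_j^2$, therefore lies in $\mathcal C$. Testing $\mathsf n$ against it gives $\mathsf n_j\le C\lambda_j\|f\|$. If $\lambda_j$ is the smallest coordinate, then $\|f\|\le Cf_j$, and so $\dot\lambda_j\ge(1-C\lambda_j)f_j$.

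(ii) In the interior of $\mathcal C$ we have $\frac d{d\tau}\lambda_j^4\ge2\gamma_j^-$. The norm defining $\mathcal C$ is nondecreasing in each positive coordinate. A solution that is in the interior has therefore been there at all earlier times. Since $\mathcal C$ is bounded, this can last only a bounded time.

(iii) Normal cones are monotone, and $\partial f_j/\partial\lambda_j\le-c$ on the positive part of $\mathcal C$. Differentiate the squared distance between the two solutions. ∎

## D Regular Chatter and Examples

*Proof of Proposition 3.3.* (a) Start the chatter map from an invariant law. Then $(z_0-z_N)/N$ is bounded, has mean $\mathbb Ek_j$, and tends to zero in probability. So $\mathbb Ek_j=0$. By linear independence, input $i$ is active with probability $p_{ij}$. Orthogonality now gives (4).

(b) Drop the index $j$ and write $z=\sum_ic_i\upsilon_ix_i$. The map adds $p_i-\mathbf 1[x_i\cdot z>0]$ to $\upsilon_i$. By hypothesis there is $\beta<1/3$ such that $x_i\cdot z$ has the sign of $\upsilon_i$ whenever $|\upsilon_i|>\beta\|\upsilon\|_\infty$.

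It follows that each cube $\|\upsilon\|_\infty\le K$ with $K\ge1/(1-\beta)$ is forward invariant. Inside it, $\upsilon_i$ eventually enters $[p_i-1-\beta K,\ p_i+\beta K]$ and stays there. Iterating $K\mapsto1+\beta K$, every orbit ends up in this box with $K=3/2$. Its sides have length less than two, so some open set of points modulo $\mathbb Z^{I_j}$ has a unique lift to the box.

Modulo integers, the map is the rotation by $p$, which is minimal and uniquely ergodic. Two orbits with the same projection therefore merge. Any two invariant laws both project to Haar measure, so they can be coupled with equal projections. The coupled orbits merge almost surely, so the two laws coincide. ∎

*Proof of Proposition 4.3.* Take $d=m+1$ and $a_j^*=1$, and let $u_j^*$ be the $j$th coordinate vector. We use three groups of inputs.

1. Take $d$ independent points in the open positive orthant. For each $j\le m$, take $d$ more in the open orthant where only coordinate $j$ is negative.
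2. For each $j\le m$, take one point whose $j$th coordinate is zero and whose other coordinates are positive.
3. Shrink the first two groups until their contribution $A_0$ to $\Psi^\top\Psi$ satisfies $A-A_0\succ0$. Write $A-A_0=Y^\top Y$, where $Y$ has no zero entries after a generic rotation. Since $\sigma$ is bijective, we can add $m$ inputs whose feature vectors are the rows of $Y$.

Then $\Psi^\top\Psi=A$, and each neuron has exactly one kink.

On the first group, the linear map $\xi\mapsto e$ is injective. Indeed, a vector in its kernel satisfies $\sum_l\xi_l=0$ and $\sum_l\xi_l=(1-\alpha)\xi_j$ for every $j$.

Choose irrational multipliers in $(0,1)$. Choose positive residuals on the second group so that (4) gives $\gamma_j=1$, and zero residuals on the third group. The transpose of the injective map is surjective, so residuals on the first group can be chosen to satisfy (P2). These residuals determine the labels. Injectivity and the identity $L-L^*=h+\frac12\|e\|^2$ give (P3). ∎

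Omitting the third group gives pinned minima of every width for $\alpha=0$ as well.
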